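# Exact SDP Relaxations of Reduced Order for SOS-Convex Semidefinite Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeyakumar and Li showed that minimizing an SOS-convex polynomial of degree at most $2d$ in $n$ variables subject to a linear matrix inequality admits an exact sum of squares relaxation under a closed cone constraint qualification. Their Gram matrix has order $\Theta(n^d)$. For fixed $d\ge4$, and under the same hypotheses, we construct an exact relaxation in which it is replaced by a matrix of order $O(n^{\gamma_d})$, where
$$\gamma_d=\min\{d-1,\ \lceil 9d/10\rceil,\ 6d/7+c_0\}$$
and $c_0$ is an absolute constant. The exponent thus falls by a fixed fraction of the degree, with no sparsity or nondegeneracy assumption. The construction starts from a sum of squares decomposition of the Hessian and does not depend on the linear matrix inequality. No such construction can reach an exponent below $d/2$. We also treat fractional programs with positive affine denominators and strictly feasible SOS-convex matrix constraints. Finally, we exhibit a convex quartic matrix inequality whose solution set has no semidefinite representation of any order.

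**Key words.** SOS-convex polynomials, exact relaxations, semidefinite representations, Bernstein basis, polynomial matrix inequalities.

## 1 Introduction

A nonlinear problem with an exact semidefinite programming (SDP) relaxation can be solved as one linear SDP, whose cost depends on the order of its matrices. Helton and Nie [9] and Lasserre [13] obtained exact formulations for problems with SOS-convex data. Jeyakumar and Li [11, Theorem 3.1] did so for an SOS-convex objective and a linear matrix inequality (LMI), and Nie [15] treated polynomial matrix inequalities. In degree $2d$, all these formulations use a Gram or moment matrix of order $\binom{n+d}{d}$.

Smaller formulations are known for sparse or partly separable data [10, 12]. On the other hand, Averkov [2] proved that the full cone of sums of squares has no representation of smaller order. An exact relaxation, however, only needs to certify the nonnegative polynomials of the form "objective plus affine function". We ask how much this saves for an arbitrary SOS-convex objective.

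The paper makes three contributions.

First, for fixed $d\ge4$ we strengthen [11, Theorem 3.1] by lowering the order from $\Theta(n^d)$ to $O(n^{\gamma_d})$, under the same hypotheses. In degree eight, for example, the order drops from $\Theta(n^4)$ to $O(n^3)$. For large $d$, the exponent is at most $6d/7+O(1)$. We know of no published reduction of this kind for general SOS-convex polynomials. We also prove a worst-case lower bound $\Omega(n^{d/2})$. The gap between these bounds remains open, and we claim no saving in degrees at most six.

Second, under the same constraint qualification, we carry the reduction over to fractional programs with positive affine denominators and to certificates of optimality.

Third, we extend it, under strict feasibility, to SOS-convex matrix constraints. We show that SOS-convexity of such a constraint cannot be weakened to convexity, even if semidefinite representations of arbitrary order are allowed.

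As in [9], the proof integrates the Hessian along a segment. As in [7], it obtains a semidefinite representation by factoring the resulting remainder through positive semidefinite matrices. The new step is to expand along the segment in the Bernstein basis. This reduces the question to splitting one $d\times d$ matrix, independent of $n$ and of the objective, into three positive semidefinite parts with prescribed zero rows.

Section 2 collects the tools. Section 3 proves the main theorem and the lower bound. Section 4 treats fractional programs and optimality conditions, and Section 5 treats nonlinear constraints. The Appendix constructs the splitting.

## 2 Preliminaries on SOS-Convexity and Bernstein Expansions

We write $S^m$ for the symmetric $m\times m$ matrices, $S^m_+$ for the positive semidefinite ones, and $|\cdot|$ for the Euclidean norm. The vector $z_k(x)$ lists the $\nu_k=\binom{n+k}{k}$ monomials of degree at most $k$ in $x\in\mathbb R^n$. An *SOS matrix* is a matrix $L(x)^TL(x)$ with $L$ polynomial. Constants $c_d$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$, unless stated otherwise.

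For $F(x)=F_0+\sum_{i=1}^nx_iF_i$ with $F_i\in S^m$, put $K=\{x:F(x)\succeq0\}$ and
$$D=\{(-\mathrm{Tr}[ZF_1],\dots,-\mathrm{Tr}[ZF_n],\ \mathrm{Tr}[ZF_0]+\rho):Z\in S^m_+,\ \rho\ge0\}.$$

**Definition 2.1. (SOS-Convex Matrix Polynomials)** A matrix polynomial $\Phi:\mathbb R^n\to S^s$ is *convex* if $v^T\Phi(\cdot)v$ is convex for every $v$. It is *SOS-convex* if $v^T\partial_u^2\Phi(x)v$ is a sum of squares in $(x,u,v)$, where $\partial_u$ is the derivative in the direction $u$.

For $s=1$ this is the usual notion. In the terminology of [15], $-\Phi$ is uniformly matrix sos-concave. We use two known results.

**Lemma 2.1.** [3] *A convex polynomial that is bounded below on $\mathbb R^n$ attains its infimum.*

**Lemma 2.2.** [11, Theorem 3.1] *Let $f$ be SOS-convex, let $K\ne\emptyset$, and let $D$ be closed. If $\beta=\inf_Kf$ is finite, then $f-\mathrm{Tr}[ZF]-\beta$ is a sum of squares for some $Z\in S^m_+$.*

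Put $e=d-1$ and $b_j(t)=\binom ej t^j(1-t)^{e-j}$ for $0\le j\le e$. Let $C\in S^d_+$ be the matrix with entries
$$C_{ij}=\int_0^1(1-t)b_i(t)b_j(t)\,dt=\frac{\binom ei\binom ej}{2d\binom{2d-1}{i+j}}.\tag{2.1}$$

**Lemma 2.3.** *Let $\Phi:\mathbb R^n\to S^s$ be SOS-convex of degree at most $2d$, and put*
$$\Delta(x,y,v)=v^T[\Phi(x)-\Phi(y)-\partial_{x-y}\Phi(y)]v.$$
*There are polynomial maps $r_0,\dots,r_e$ in $(x,y,v)$, with values in $\mathbb R^p$ and $p\le sn\nu_{d-1}$, such that*
$$\Delta=\sum_{i,j=0}^eC_{ij}\,r_i^Tr_j.\tag{2.2}$$
*The map $r_j$ is linear in $v$, of degree at most $j+1$ in $x$, and of degree at most $d-j$ in $y$.*

*Proof.* In a decomposition of $v^T\partial_u^2\Phi(x)v$ into squares, each squared polynomial is bilinear in $(u,v)$ and has degree at most $e$ in $x$. Factoring the Gram matrix gives
$$v^T\partial_u^2\Phi(x)v=|T(x)(u\otimes v)|^2,$$
where $T$ has degree at most $e$ and at most $sn\nu_{d-1}$ rows. By Taylor's formula,
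$$\Delta=\int_0^1(1-t)|r(t)|^2dt,\qquad r(t)=T(tx+(1-t)y)\,((x-y)\otimes v).$$
Multiply each monomial of degree $k$ in $T$ by $(t+(1-t))^{e-k}$ and expand. This gives $T(tx+(1-t)y)=\sum_jT_j(x,y)b_j(t)$, where $T_j$ has degree at most $j$ in $x$ and at most $e-j$ in $y$. Take $r_j=T_j(x,y)((x-y)\otimes v)$. □

**Definition 2.2. (Admissible Integers)** For an integer $1\le g\le d/4$, put $a=\lfloor d/2\rfloor-g$ and define the disjoint sets
$$I=\{0,\dots,g-1\},\qquad M=\{a,\dots,e-a\},\qquad J=\{d-g,\dots,e\}.$$
We call $g$ *admissible for $d$* if $C=C^I+C^M+C^J$, where each summand is positive semidefinite and its rows indexed by its superscript are zero.

The next lemma is proved in the Appendix.

**Lemma 2.4.** *There is an absolute constant $h_0\in\mathbb N$ such that:*

(i) *$g=1$ is admissible for every $d\ge4$;*

(ii) *$g=\lfloor d/10\rfloor$ is admissible for every $d\ge10$;*

(iii) *$g=2h$ is admissible for $d=14h$, for every integer $h\ge h_0$.*

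We put $c_0=12h_0$ and define $\gamma_d$ as in the abstract. For every $d\ge4$, there are then $d'\ge d$ and $g$ admissible for $d'$ with $d'-g\le\gamma_d$. For the third term of the minimum, take $h=\max\{h_0,\lceil d/14\rceil\}$.

Our last tool is a variant of the familiar device of arranging a long vector as a matrix; compare [14].

**Lemma 2.5.** *Let $P(x,w)=U(w)\xi(x)+V(x)\zeta(w)\in\mathbb R^p$, where $\xi(x)\in\mathbb R^k$, $\zeta(w)\in\mathbb R^l$, and all maps are polynomial. Then $|P|^2=\mathrm{Tr}[W(w)A(x)]$, with $W(w)\succeq0$ and $A$ an SOS matrix of order at most $2\sqrt{pkl}+k+l$.*

*Proof.* Let $p_1=\lceil\sqrt{pl/k}\,\rceil$ and $p_2=\lceil\sqrt{pk/l}\,\rceil$. After padding with zeros, regard vectors in $\mathbb R^p$ as $p_1\times p_2$ matrices. The columns of $U$ and $V$ become matrices $U_i$ and $V_j$. Then $P=L(x)R(w)$, where
$$L=[\xi_1I_{p_1},\dots,\xi_kI_{p_1},V_1,\dots,V_l],\qquad R^T=[U_1^T,\dots,U_k^T,\zeta_1I_{p_2},\dots,\zeta_lI_{p_2}].$$
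Take $A=L^TL$ and $W=RR^T$. Their order is $kp_1+lp_2\le2\sqrt{pkl}+k+l$. □

## 3 SOS-Convex Semidefinite Programming

Let $f$ be an SOS-convex polynomial of degree at most $2d$, and consider
$$(P)\qquad\inf_{x\in\mathbb R^n}\{f(x):F(x)\succeq0\}.$$
An SOS matrix $A$ of order $N$ defines the relaxation
$$(D_A)\qquad\max_{\mu\in\mathbb R,\ Z\in S^m_+,\ W\in S^N_+}\{\mu:\ f-\mathrm{Tr}[ZF]-\mu=\mathrm{Tr}[WA]\}.$$
The constraint is an identity of polynomials, so $(D_A)$ is an SDP. We give it the value $-\infty$ if it is infeasible. The relaxation of [11] is the case $A=z_dz_d^T$. Since $\mathrm{Tr}[WA]$ is always a sum of squares, a feasible pair $(\mu,Z)$ for any $(D_A)$ is also feasible for that relaxation.

The following example shows the mechanism.

**Example 3.1. (Degree Eight)** For $d=4$, formula (2.1) gives
$$280\,C=\begin{pmatrix}35&15&5&1\\15&15&9&3\\5&9&9&5\\1&3&5&5\end{pmatrix}.$$
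Hence
$$1120\,\Delta=4|r_0+r_3|^2+|3r_1+5r_2+4r_3|^2+\sum_{i,j=0}^2Q_{ij}r_i^Tr_j,\qquad Q=\begin{pmatrix}136&60&20\\60&51&21\\20&21&11\end{pmatrix}.$$
The leading principal minors of $Q$ are $136$, $3336$ and $6720$, so $Q\succ0$. Thus $g=1$ is admissible for $d=4$.

Take $s=1$. The last sum consists of squares of vectors of degree at most three in $x$. The middle vector has degree at most three in $y$. In the first term, $r_0$ is affine in $x$ and $r_3$ is affine in $y$, so Lemma 2.5 applies with $p=O(n^4)$ and $k=l=n+1$. Each term therefore factors through matrices of order $O(n^3)$.

We state the general certificate for matrix polynomials, as Section 5 needs that form.

**Proposition 3.1. (Certificates of Reduced Order)** *Let $d\ge4$, and let $\Phi:\mathbb R^n\to S^s$ be SOS-convex of degree at most $2d$. There is an SOS matrix $A$ of order $N\le c_d\,s\,n^{\gamma_d}$ with the following property. If $Y\in S^s_+$, $\ell$ is affine, and $\sigma=\mathrm{Tr}[Y\Phi]+\ell$ is nonnegative on $\mathbb R^n$, then $\sigma=\mathrm{Tr}[WA]$ for some $W\in S^N_+$.*

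*Proof.* We may increase the degree bound $d$. By Lemma 2.4, it therefore suffices to obtain order $O(sn^{d-g})$ when $g$ is admissible for $d$.

Split each of $C^I,C^M,C^J$ into at most $d$ positive semidefinite matrices of rank one. By (2.2), $\Delta$ is a sum of at most $3d$ terms $|P|^2$. Here $P=\sum_j\alpha_jr_j$, and the constant vector $\alpha$ vanishes on $J$, on $I$ or on $M$. We factor each term using the degree bounds in Lemma 2.3.

If $\alpha$ vanishes on $J$, then $P=U(y,v)z_{d-g}(x)$. Hence
$$|P|^2=\mathrm{Tr}[(U^TU)(z_{d-g}z_{d-g}^T)],$$
with matrices of order $\nu_{d-g}$.

If $\alpha$ vanishes on $I$, then $P=V(x)\zeta$ with $\zeta=z_{d-g}(y)\otimes v$. Hence
$$|P|^2=\mathrm{Tr}[(\zeta\zeta^T)(V^TV)],$$
with matrices of order $s\nu_{d-g}$.

If $\alpha$ vanishes on $M$, only the indices $j\le a-1$ and $j\ge d-a$ occur. Therefore
$$P=U(y,v)z_a(x)+V(x)(z_a(y)\otimes v).$$
Lemma 2.5, with $w=(y,v)$, gives a factorization of order at most
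$$2s\nu_a\sqrt{n\nu_{d-1}}+(s+1)\nu_a=O(sn^{a+d/2}),$$
and $a+d/2\le d-g$.

Let $A(x)$ be block diagonal, with these $x$-dependent factors and one further block equal to $1$. Its order is $O(sn^{d-g})$, and
$$\Delta(x,y,v)=\mathrm{Tr}[W(y,v)A(x)],\qquad W(y,v)\succeq0.\tag{3.1}$$

Now let $\sigma$ be as in the statement, and write $Y=\sum_kv_kv_k^T$. The polynomial $\sigma$ is convex, so by Lemma 2.1 it has a minimizer $y$. Since $\nabla\sigma(y)=0$,
$$\sigma(x)=\sigma(y)+\sum_k\Delta(x,y,v_k).$$
Apply (3.1) to the sum, and use the block $1$ for the constant $\sigma(y)\ge0$. □

**Theorem 3.1. (Exact SDP Relaxation of Reduced Order)** *Let $d\ge4$, and let $f$ be an SOS-convex polynomial on $\mathbb R^n$ of degree at most $2d$. There is an SOS matrix $A$, depending only on $f$, of order*
$$N\le c_d\,n^{\gamma_d},\qquad\gamma_d=\min\{d-1,\ \lceil9d/10\rceil,\ 6d/7+c_0\},$$
*such that, for every $F$ with $K\ne\emptyset$ and $D$ closed,*
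$$\inf_{x\in K}f(x)=\max_{\mu\in\mathbb R,\ Z\in S^m_+,\ W\in S^N_+}\{\mu:\ f-\mathrm{Tr}[ZF]-\mu=\mathrm{Tr}[WA]\}.$$
*The maximum is attained whenever the infimum is finite.*

*Proof.* Take $A$ from Proposition 3.1 with $\Phi=f$. If $(\mu,Z,W)$ is feasible and $x\in K$, then
$$f(x)-\mu=\mathrm{Tr}[ZF(x)]+\mathrm{Tr}[WA(x)]\ge0.$$
This proves weak duality and settles the case $\inf_Kf=-\infty$.

If $\beta=\inf_Kf$ is finite, Lemma 2.2 gives $Z\succeq0$ such that $f-\mathrm{Tr}[ZF]-\beta$ is nonnegative. This polynomial is $f$ plus an affine function. By Proposition 3.1, it equals $\mathrm{Tr}[WA]$ for some $W\succeq0$. So $(\beta,Z,W)$ is feasible. □

**Remark 3.1. (What Is Saved)** The matrix $W$ has $O(n^{2\gamma_d})$ entries, whereas a dense $f$ has $\Theta(n^{2d})$ coefficients. The matrix $A$ is obtained by linear algebra from a sum of squares decomposition of the Hessian. If no such decomposition is given, it can be sought by an SDP of order $\Theta(n^d)$. That computation is made once and serves for all LMI constraints and all affine changes of the objective.

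A *semidefinite representation of order $N$* of a set is a description of it as a coordinate projection of the solution set of an LMI of order $N$.

**Corollary 3.1. (Primal Form)** *With $f$ and $N$ as in Theorem 3.1, the epigraph of $f$ has a semidefinite representation of order $N+1$.*

*Proof.* Let $\Lambda$ range over the linear functionals on the span of $1,x_1,\dots,x_n,f$ and the entries of $A$. We claim that
$$\operatorname{epi}f=\{(y,t):\exists\Lambda,\ \Lambda(1)=1,\ \Lambda(x_i)=y_i\ (1\le i\le n),\ \Lambda(A)\succeq0,\ t\ge\Lambda(f)\}.$$
Evaluation at $y$ gives one inclusion. For the other, the polynomial $f(x)-f(y)-\nabla f(y)^T(x-y)$ equals $\mathrm{Tr}[WA]$ for some $W\succeq0$. Applying $\Lambda$ gives $\Lambda(f)\ge f(y)$. □

The next result limits any further reduction. Its proof adapts the parameter count used for polytopes in [8].

**Theorem 3.2. (Lower Bound)** *For fixed $d\ge2$, there are SOS-convex polynomials on $\mathbb R^n$ of degree at most $2d$ whose epigraphs require semidefinite representations of order $\Omega(n^{d/2})$.*

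*Proof.* Put $\tau=N(N+1)/2$. In a representation of order $N$, we may take the coefficient matrices of the auxiliary variables to be linearly independent, so there are at most $\tau$ of them. The representation is then specified by $\tau(\tau+n+2)$ real numbers, and these determine $f$.

By the Tarski–Seidenberg theorem, the dependence is semialgebraic. The polynomials of degree at most $2d$ that can be so represented therefore form a semialgebraic set of dimension at most $\tau(\tau+n+2)$; see [5, Section 2.8].

The SOS-convex polynomials form a convex cone that contains all $2d$-th powers of affine functions. These powers span the polynomials of degree at most $2d$, so the cone has dimension $\binom{n+2d}{2d}$. To represent all its members we need $\tau(\tau+n+2)\ge\binom{n+2d}{2d}$, which gives $N=\Omega(n^{d/2})$. □

By the proof of Corollary 3.1, the same bound holds for any matrix $A$ that certifies all nonnegative polynomials of the form $f+\ell$ with $\ell$ affine.

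## 4 Fractional Programs and Optimality Conditions

The same matrix $A$ gives smaller versions of Theorem 4.1 and Corollary 5.1 of [11].

**Corollary 4.1. (Fractional Programs and Minimizers)** *Let $f$ and $A$ be as in Theorem 3.1, let $K\neq\emptyset$, and let $D$ be closed.*

(i) *If $\ell$ is affine and positive on $K$, then*
$$\inf_K\frac f\ell=\max_{\mu\in\mathbb R,\ Z\succeq0,\ W\succeq0}\{\mu:\ f-\mu\ell-\mathrm{Tr}[ZF]=\mathrm{Tr}[WA]\}.$$

(ii) *A point $x^*\in K$ minimizes $f$ over $K$ if and only if $f-f(x^*)-\mathrm{Tr}[ZF]=\mathrm{Tr}[WA]$ for some $Z,W\succeq0$.*

*Proof.* In (i), every feasible $\mu$ satisfies $f\ge\mu\ell$ on $K$. Suppose that the infimum $\beta$ is finite. Then $f-\beta\ell$ is SOS-convex and nonnegative on $K$. By Lemma 2.2, $f-\beta\ell-\mathrm{Tr}[ZF]$ is nonnegative on $\mathbb R^n$ for some $Z\succeq0$. Proposition 3.1 supplies $W$. Part (ii) follows from Theorem 3.1. □

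## 5 Nonlinear Matrix Constraints

We now add a polynomial matrix inequality to $(P)$. The following relaxation has smaller order than the usual one when $s=o(n^{d-\gamma_d})$.

**Theorem 5.1. (SOS-Convex Matrix Constraints)** *Let $d\ge4$, and let $f$ and $G:\mathbb R^n\to S^s$ be SOS-convex of degree at most $2d$. There is an SOS matrix $A$ of order at most $c_d(s+1)n^{\gamma_d}$, depending only on $f$ and $G$, with the following property. If $F(\hat x)\succ0$ and $G(\hat x)\prec0$ for some $\hat x$, then*
$$\inf\{f(x):F(x)\succeq0,\ G(x)\preceq0\}=\max_{\mu\in\mathbb R,\ Z,Y,W\succeq0}\{\mu:\ f-\mathrm{Tr}[ZF]+\mathrm{Tr}[YG]-\mu=\mathrm{Tr}[WA]\}.$$

*Proof.* Take $A$ from Proposition 3.1 with $\Phi=\operatorname{diag}(f,G)$, which is SOS-convex. Weak duality follows as before. If the infimum $\beta$ is finite, Lagrangian duality under Slater's condition gives $Z,Y\succeq0$ such that
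$$f-\mathrm{Tr}[ZF]+\mathrm{Tr}[YG]-\beta\ge0\quad\text{on }\mathbb R^n.$$
Apply Proposition 3.1 with the multiplier $\operatorname{diag}(1,Y)$. □

Example 3.1 of [11] shows that the sum of squares relaxation can fail for convex data. With matrix constraints, the feasible set itself can lack a semidefinite representation. Thus convexity alone cannot replace the SOS-convexity or strict convexity hypotheses of [15]. The obstruction we use is Scheiderer's [17], in the local form given by Fawzi [6]. Our contribution is to realize it by a convex matrix polynomial.

**Theorem 5.2. (Failure for Convex Matrix Constraints)** *There is a convex quartic matrix polynomial $G:\mathbb R^{272}\to S^{273}$ for which $\mathcal K=\{(x,X):G(x)\preceq X\}$ has no semidefinite representation of any order.*

*Proof.* By Saunderson [16, Theorem 1.2], there is a convex quartic form $q$ on $\mathbb R^{272}$ that is not a sum of squares. Denote its symmetric four-linear form by $q$ as well. For $v=(v_0,w)\in\mathbb R\times\mathbb R^{272}$, define
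$$v^TG(x)v=v_0^2q(x)+4v_0\,q(x,x,x,w)+6\,q(x,x,w,w).$$
Then
$$v^T\partial_u^2G(x)v=12\,q(v_0x+w,\,v_0x+w,\,u,\,u)=(\partial_u^2q)(v_0x+w)\ge0,$$
so $G$ is convex.

For $y\in\mathbb R^{272}$, take $v=(1,-y)$ and define the affine function
$$\ell_y(x,X)=v^TXv-4q(x,y,y,y)+q(y).$$
We have $\ell_y(x,G(x))=q(x-y)$. A convex quartic form is nonnegative, so $\ell_y$ has minimum $0$ on $\mathcal K$.

Suppose that $\mathcal K$ is a projection of $\{\xi:E(\xi)\succeq0\}$, with $E$ affine. By restricting to the affine hull of this set and removing the common kernel, we may assume that the LMI is strictly feasible. SDP duality then gives, for each $y$, a matrix $B_y\succeq0$ such that $\ell_y$, evaluated at the projection of $\xi$, equals $\mathrm{Tr}[B_yE(\xi)]$.

Choose semialgebraically a feasible $\xi(x)$ above $(x,G(x))$. The semialgebraic map $R(x)=E(\xi(x))^{1/2}$ is smooth on some nonempty open set [5]. Fix $y$ in that set, and put $H(u)=R(y+u)B_y^{1/2}$. Then $H$ is smooth near $0$, and
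$$\|H(u)\|_F^2=q(u).$$
So $H$ and its first derivatives vanish at $0$. If $H_2$ is its quadratic Taylor term, comparing terms of degree four gives $q=\|H_2\|_F^2$. This is a sum of squares, a contradiction. □

## 6 Appendix: Splitting the Bernstein Matrix

Equip the real univariate polynomials of degree at most $e$ with the inner product
$$\langle r,q\rangle=\int_0^1(1-t)r(t)q(t)\,dt,$$
and give linear functionals the dual norm. Put $S=I\cup M\cup J$.

The last step of the next proof is the simplest case of chordal decomposition [1]. For related block splittings, see [18].

**Lemma 6.1.** *Suppose that there are functionals $\ell_i$, for $i\in I\cup J$, with $\ell_i(b_j)=\delta_{ij}$ for all $j\in S$ and*
$$\Xi:=\sum_{i\in I,\ j\in J}C_{ij}\|\ell_i\|\,\|\ell_j\|\le\tfrac14.$$
*Then $g$ is admissible for $d$.*

*Proof.* Let $C^M$ be the matrix, in the basis $b_0,\dots,b_e$, of the quadratic form
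$$r\longmapsto\sum_{i\in I,\ j\in J}C_{ij}\|\ell_i\|\,\|\ell_j\|\left(\frac{\ell_i(r)}{\|\ell_i\|}+\frac{\ell_j(r)}{\|\ell_j\|}\right)^2.$$
This form lies between $0$ and $4\Xi\|r\|^2$, so $0\preceq C^M\preceq C$. The rows of $C^M$ indexed by $M$ vanish, and $C^M_{ij}=C_{ij}$ on $I\times J$.

Thus $C-C^M$ is the Gram matrix of vectors $u_0,\dots,u_e$ with $u_i\perp u_j$ for $i\in I$ and $j\in J$. Let $\Pi$ be the orthogonal projection onto the span of the $u_i$ with $i\in I$. Take $C^J$ to be the Gram matrix of the vectors $\Pi u_k$, and $C^I$ that of the vectors $u_k-\Pi u_k$. □

**Proof of Lemma 2.4(i) and (ii).** Example 3.1 covers $d=4$. Otherwise, let $\ell_i(r)$ be the coefficient of $b_i$ in $r$. The Jacobi polynomials
$$p_k(t)=P_k^{(1,0)}(2t-1)=\sum_{l=0}^k(-1)^{k-l}\binom{k+1}{l}\binom kl t^l(1-t)^{k-l}$$
are orthogonal, with $\|p_k\|^2=1/(2k+2)$.

Multiplying by $(t+(1-t))^{e-k}$ shows that $\ell_j(p_k)$ is a convex combination of the numbers $(-1)^{k-l}\binom{k+1}{l}$ with $l\le j$ and $k-l\le e-j$. Since $\sum_{k=0}^e(2k+2)=d(d+1)$, we obtain, for $i<g$,
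$$\|\ell_i\|\le\sqrt{d(d+1)}\binom di,\qquad\|\ell_{e-i}\|\le\sqrt{d(d+1)}\binom d{i+1}.$$
By (2.1),
$$\Xi\le\frac{d+1}{2}\sum_{i,j=0}^{g-1}\frac{\binom ei\binom di\binom ej\binom d{j+1}}{\binom{2d-1}{e+i-j}}.\tag{6.1}$$
For $g=1$, the right side is $d(d+1)/\big(2\binom{2d-1}{d}\big)$. This equals $5/42$ at $d=5$ and decreases with $d$, which proves (i).

Now let $g=\lfloor d/10\rfloor\ge1$. Raising $i$ or $j$ by one, within the range of summation, multiplies the numerator in (6.1) by at least $81$ and the denominator by at most $2$. So the sum is at most four times its term with $i=j=g-1$. We also have
$$\binom e{g-1}\le\frac1{10}\binom dg,\qquad\binom d{g-1}\le\frac19\binom dg,$$
$$\binom dg\le2^{0.47d},\qquad\binom{2d-1}{d}\ge\frac{4^d}{4\sqrt d}.$$
The third inequality is the usual entropy bound. Consequently,
$$\Xi\le\frac{8}{900}(d+1)\sqrt d\;2^{-0.12d}.$$
Since $d+1\le1.1d$ and $\max_{t>0}t^{3/2}2^{-0.12t}<18$, we get $\Xi<1/4$. □

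For (iii), we use the freedom to choose $\ell_i(b_j)$ when $j\notin S$. Put
$$\omega_j=\langle1,b_j\rangle=\frac{d-j}{d(d+1)},\qquad\text{so that}\quad\sum_j\omega_j=\frac12.$$
The next estimate comes from the classical spectrum of the Bernstein–Durrmeyer operator [4]. We include its derivation.

**Lemma 6.2.** *Let $\pi$ be a polynomial of degree at most $k\le e$. The functional defined by $\ell(b_j)=\omega_j\pi(j)$ satisfies*
$$\|\ell\|^2\le\frac{\binom{2d}{e}}{\binom{2d}{e-k}}\ \max_{j\in\{0,\dots,e\}}\pi(j)^2.$$

*Proof.* Put $\hat q(j)=\langle q,b_j\rangle/\omega_j$. For $q=t^l$, the beta integral gives
$$\hat q(j)=\frac{(j+1)\cdots(j+l)}{(e+3)\cdots(e+l+2)}.$$
Hence $\pi=\hat q$ for some $q$ of degree at most $k$, and $\|\ell\|=\|q\|$.

The operator $\mathcal Dq=\sum_j\hat q(j)b_j$ is self-adjoint. We have
$$\sum_jj(j-1)\cdots(j-l+1)\,b_j(t)=e(e-1)\cdots(e-l+1)\,t^l.$$
It follows that $\mathcal D$ maps $t^l$ to $\lambda_lt^l$ plus terms of lower degree, where $\lambda_l=\binom{2d}{e-l}/\binom{2d}{e}$. These eigenvalues decrease with $l$, so
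$$\lambda_k\|q\|^2\le\langle\mathcal Dq,q\rangle=\sum_j\omega_j\pi(j)^2\le\max_j\pi(j)^2.\qquad\square$$

**Proof of Lemma 2.4(iii).** Here $e=14h-1$ and
$$I=\{0,\dots,2h-1\},\qquad M=\{5h,\dots,9h-1\},\qquad J=\{12h,\dots,14h-1\}.$$
For $i\in I\cup J$, let
$$\pi_i(t)=\prod_{l\in S\setminus\{i\}}\frac{t-l}{i-l},\qquad\mu_i=\max_{j\in\{0,\dots,e\}}|\pi_i(j)|.$$
The degree of $\pi_i$ is $8h-1$. Since $S$ is invariant under $j\mapsto e-j$, we have $\mu_{e-i}=\mu_i$.

Define $\ell_i(b_j)=\omega_j\pi_i(j)/\omega_i$. Then $\ell_i(b_j)=\delta_{ij}$ for $j\in S$, and Lemma 6.2 gives
$$\|\ell_i\|\le d(d+1)\,\mu_i\left(\binom{28h}{14h}\Big/\binom{28h}{6h}\right)^{1/2}.\tag{6.2}$$

To bound $\mu_i$, let $i\in I$ and $j\in\{0,\dots,e\}\setminus S$. Then
$$|\pi_i(j)|\le\frac{\prod_{l\in S}|j-l|}{\prod_{l\in S\setminus\{i\}}|i-l|}.$$
The right side is unchanged under $j\mapsto e-j$, so assume $2h\le j<5h$. We estimate its factors over the three sets separately:

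- The factors from $I$ contribute $2h\binom{2h-1}{i}\binom j{2h}$.
- Those from $M$ contribute $\binom{9h-1-j}{4h}/\binom{9h-1-i}{4h}\le\binom{9h-1-j}{4h}/\binom{7h}{3h}$.
- Those from $J$ contribute at most $1$, because $j>i$.

Vandermonde's identity gives $\binom j{2h}\binom{9h-1-j}{4h}\le\binom{9h}{6h+1}\le\binom{9h}{3h}$. Therefore
$$\mu_i\le2h\binom{2h-1}{i}\binom{9h}{3h}\Big/\binom{7h}{3h}.$$
This bound is at least $1$, so it also covers $j\in S$. A second use of Vandermonde's identity gives
$$\sum_{i\in I}\binom ei\mu_i\le2h\binom{16h}{2h}\binom{9h}{3h}\Big/\binom{7h}{3h}.\tag{6.3}$$
By symmetry, the sum over $J$ has the same value.

For $(i,j)\in I\times J$, we have $12h\le i+j\le16h-2$, and hence
$$2d\binom{2d-1}{i+j}\ge16h\binom{28h}{12h}.$$
Combining this with (2.1), (6.2) and (6.3) yields
$$\Xi\le\frac{h\,d^2(d+1)^2}{4}\cdot\frac{\binom{16h}{2h}^2\binom{9h}{3h}^2\binom{28h}{14h}}{\binom{7h}{3h}^2\binom{28h}{6h}\binom{28h}{12h}}.$$
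By Stirling's formula, for fixed integers $p>q>0$,
$$\ln\binom{ph}{qh}=h\,\eta(p,q)+O(\ln h),\qquad\eta(p,q)=p\ln p-q\ln q-(p-q)\ln(p-q).$$
To three decimal places, the values we need are:

| $(p,q)$ | $(16,2)$ | $(9,3)$ | $(28,14)$ | $(7,3)$ | $(28,6)$ | $(28,12)$ |
|---|---|---|---|---|---|---|
| $\eta(p,q)$ | 6.028 | 5.729 | 19.408 | 4.780 | 14.548 | 19.121 |

We have
$$2(6.028+5.729-4.780)+19.408-14.548-19.121=-0.307,$$
and the total rounding error is below $0.005$. Thus $\ln\Xi\le-0.3h+O(\ln h)$, with an absolute implied constant. Lemma 6.1 applies for all sufficiently large $h$. □
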